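\documentclass[pre,onecolumn,amsfonts]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand\vn{\circledast}
\newcommand\cn{\boxplus}
\newcommand\Ex{\mathbb{E}}
\newcommand\er{\mathsf{e}}
\newcommand\cT{\mathcal{T}}

\begin{document}

\title{Uncoupled degree-three codes approach capacity under belief propagation\\
over all binary-input symmetric channels with $O(\Delta^{-2})$ edges per bit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Belief propagation (BP) decoding of sparse-graph codes with hidden (punctured) bits is studied over binary-input output-symmetric memoryless channels. For every design rate $R$ and gap $\Delta$, a random ensemble without spatial coupling is constructed whose BP bit error tends to zero on all such channels of capacity at least $R+\Delta$. It is assembled from nineteen fixed kinds of cells, has maximum degree three, and uses $O(\Delta^{-2})$ edges per transmitted bit. Ordinary irregular low-density parity-check ensembles are known to need $\exp[\Theta(1/\Delta)]$ edges for the same task. The exponent 2 is proved optimal among ensembles in which cells of bounded size, each transmitting at most one bit, are joined by a single uniform matching. The lower bound holds even if BP has to succeed only on the erasure channel, with optimal decoding allowed on one other channel of equal capacity. Without the bound on cell size, $\Omega(1/\Delta)$ edges per bit remain necessary in this class.
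\end{abstract}

\maketitle

\section{Introduction}

We ask how large a sparse graph must be if belief propagation (BP) is to decode close to Shannon's limit on every binary-input output-symmetric (BIOS) memoryless channel. The question arises from the replica analysis of Tanaka and Saad~\cite{TS}, who extended earlier work on the binary symmetric channel~\cite{KMS} to general BIOS channels. They found that for most MacKay-Neal (MN) codes~\cite{MacKay} of fixed connectivity $(K,C,L)$ with $K,L\ge2$, the thermodynamic transition lies at Shannon's limit whatever the channel. This universality concerns optimal decoding. The spinodal points in their tables, which limit BP, lie below Shannon's limit, and for $K\ge3$ the paramagnetic solution is stable at every noise level, so that BP does not start. They also found a few codes with $K=2$ for which a third solution spoils even optimal decoding, and the list of these codes depends on the channel.

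Capacity achievement with bounded connectivity under optimal decoding has since been proved, by Hsu and Anastasopoulos~\cite{HA} for a related family and by Kasai~\cite{KasaiMAP} for MN codes with $K=L=3$. For BP on the erasure channel, hidden bits allow a bounded number of edges per transmitted bit~\cite{PSU}. For BP on all BIOS channels there are two known routes. The first is spatial coupling~\cite{KRU}, which works even at fixed degrees~\cite{KasaiSC}. It uses a chain of systems, so the number of node types diverges as the gap $\Delta$ between capacity and design rate closes. The second, due to Mergen~\cite{Mergen}, uses uncoupled irregular low-density parity-check (LDPC) ensembles whose mean degree is exponential in $1/\Delta$. Kudekar and Urbanke~\cite{KU} showed that this growth is unavoidable for single-edge-type LDPC ensembles. Polynomial degrees suffice for any one channel, but serving the erasure channel together with a different channel of equal capacity takes $\exp[\Theta(1/\Delta)]$ edges per bit.

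In this paper we show that hidden bits remove the exponential cost. We construct an uncoupled ensemble of maximum degree three, with $O(\Delta^{-2})$ edges per transmitted bit, whose BP bit error vanishes on every BIOS channel with capacity at least $\Delta$ above the design rate. Its building blocks are fixed, and only their proportions depend on the rate and the gap. We then prove a matching lower bound for all ensembles in which cells of bounded size, each transmitting at most one bit, are joined by one uniform matching. If such an ensemble has $o(\Delta^{-2})$ edges per bit and BP succeeds on the erasure channel, then on any fixed non-erasure channel of the same capacity even optimal decoding fails. In this class, therefore, a channel-dependent failure like the one seen in~\cite{TS} for $K=2$ is forced whenever BP comes close to the erasure capacity with a bounded number of edges per bit.

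The construction adapts Ar{\i}kan's idea of polarization~\cite{Arikan} to a random graph. The fair choice between two kinds of node, on which it rests, also appears in Pemantle's min-plus tree~\cite{AC}. The lower bound takes from~\cite{KU} the idea of comparing the potentials of two channels on a test message, and uses the interpolation method~\cite{FL,Montanari,Salez}. No replica assumption is made.

Section~\ref{sec:frame} defines the channels and the ensembles. Section~\ref{sec:analysis} derives the estimates, from which the theorems follow in section~\ref{sec:results}. Section~\ref{sec:concl} discusses what remains open, and the interpolation argument is given in the appendix.

\section{General framework}
\label{sec:frame}

\subsection{Symmetric channels}

We collect some standard facts~\cite{RU,KYMP}. Bits $0,1$ are identified with spins $+1,-1$, and entropies are measured in bits. Let $h$ be half the log-likelihood ratio of the output of a BIOS channel. We identify the channel with the law of $u=\tanh h$ given input $+1$, and call any such law a \emph{density}. Messages of BP are described by densities too. A convex combination of densities represents a channel chosen at random and revealed to the receiver. The erasure channel with erasure probability $a$ has density $\er_a=a\delta_0+(1-a)\delta_1$. The density of the transmission channel is denoted by $W$, and the decoder knows $W$.

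For a density $\pi$ let $E_{2k}(\pi)=\int u^{2k}\,d\pi$ and $D_k(\pi)=1-E_{2k}(\pi)$. The sequence $D_k$ is nondecreasing in $k$. Its first term $D_1$ is the minimum mean-square error of the input spin, so degrading a channel cannot decrease it. The conditional entropy of a uniform input is
\begin{equation}
H(\pi)=\sum_{k\ge1}c_kD_k(\pi),\qquad
c_k=\frac1{2k(2k-1)\ln2},\qquad \sum_{k\ge1}c_k=1,
\label{eq:series}
\end{equation}
and the capacity is $I(\pi)=1-H(\pi)$. These functionals are affine in $\pi$.

An equality node adds independent fields $h$, and a check node multiplies independent values of $u$. We write $\pi\vn\rho$ and $\pi\cn\rho$, respectively, for the resulting densities. The chain rule gives
\begin{equation}
H(\pi\vn\rho)+H(\pi\cn\rho)=H(\pi)+H(\rho).
\label{eq:chain}
\end{equation}
Since moments multiply under $\cn$, it follows that
\begin{equation}
H(\pi\vn\rho)=\sum_kc_kD_k(\pi)D_k(\rho).
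\label{eq:product}
\end{equation}
Hence
\begin{equation}
\Gamma(\pi,\rho)\equiv H(\pi\vn\rho)-H(\pi)H(\rho)\ge0,
\label{eq:Gamma}
\end{equation}
because $\Gamma$ is the covariance of two nondecreasing sequences under the weights $c_k$. It is affine in each argument and vanishes if either argument is an erasure density. We measure the distance of $W$ from the erasure channels by
\begin{equation}
V(W)=\Gamma(W,W)\in[0,1/4].
\end{equation}
If $V(W)=0$, then $E_2(W)=E_4(W)$, so $|u|\in\{0,1\}$ and $W$ is an erasure channel. In particular $V>0$ for the binary symmetric, Gaussian and Laplace channels of~\cite{TS}, at any capacity strictly between 0 and 1.

We also need the quantity
\begin{equation}
J(\pi,\rho)\equiv H(\pi\cn\rho)-H(\pi)=H(\rho)-H(\pi\vn\rho)
=\sum_kc_kE_{2k}(\pi)D_k(\rho).
\end{equation}
From $D_k\ge D_1$ and Eq.~(\ref{eq:Gamma}) we obtain
\begin{equation}
I(\pi)D_1(\rho)\le J(\pi,\rho)\le I(\pi)H(\rho).
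\label{eq:J}
\end{equation}

\subsection{One-pool ensembles}

We describe codes by normal graphs~\cite{Forney}, in which bits live on edges. A \emph{cell} $g$ is a binary linear code $\mathcal C_g$ of length $b_g\ge1$, whose coordinates are called \emph{ports}. A \emph{transmitting} cell is equipped in addition with one nonzero linear functional on $\mathcal C_g$, whose value is sent over the channel. Ports are hidden.

A \emph{one-pool ensemble} is a finite list of cells with weights $w_g>0$. The weights are normalized so that they sum to 1 over the set $\cT$ of transmitting cells. To sample a code of length $M$, take $w_gM+O(1)$ copies of each cell, exactly $M$ of the copies being transmitting. If the total number of ports is odd, add one port fixed to 0. Then join all ports by a uniformly random perfect matching.

A \emph{solution} assigns a bit to each matched pair so that every cell sees a word of its code. The sender uses a uniformly random solution $Z$. Its transmitted bits form the codeword $X$, and $Y$ denotes the channel output. The number of ports per transmitted bit and the design rate are
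\begin{equation}
n=\sum_gw_gb_g\ge1,\qquad
R=\sum_gw_g\Bigl(\dim\mathcal C_g-\frac{b_g}2\Bigr).
\end{equation}
There are asymptotically $n/2$ matched edges per transmitted bit, and we use $n$ as the measure of cost. Each edge imposes one equation on the product of the cell codes, so the solution space has dimension at least $RM-O(1)$.

\subsection{The star ensemble}

A \emph{check} has three ports of even parity, an \emph{equality} has three equal ports, and a \emph{pin} has a single port fixed to 0. A \emph{star} is a tree with four nodes of degree three: a hub is joined to three arms, and each arm carries two ports. Labelling each of the four nodes as a check or an equality gives sixteen stars.

One of them has an equality as its hub and checks as its arms. Its ports obey
\begin{equation}
z_1+z_2=z_3+z_4=z_5+z_6 \pmod 2,
\end{equation}
and we transmit this common value. As in an MN code with $K=2$, every check on a transmitted bit contains two hidden bits. The other fifteen stars transmit nothing.

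Given $0<\epsilon<1$ and $0<\Delta<1-\epsilon$, put
\begin{equation}
t=(120/\Delta)^2 .
\end{equation}
The \emph{star ensemble} is defined by Table~\ref{tab:star}.

\begin{table}[h]
\caption{Cells of the star ensemble.}
\label{tab:star}
\begin{ruledtabular}
\begin{tabular}{lccc}
Cell & $b_g$ & $w_g$ & $\dim\mathcal C_g-b_g/2$\\ \hline
Transmitting star & 6 & $1$ & $1$\\
Each of the other fifteen stars & 6 & $\epsilon$ & $-1$ in total\\
Check & 3 & $t$ & $1/2$\\
Equality & 3 & $t+\Delta$ & $-1/2$\\
Pin & 1 & $\Delta$ & $-1/2$
\end{tabular}
\end{ruledtabular}
\end{table}

To verify the last column, note that a star containing $j$ checks has dimension $j+1$. The mean dimension of the sixteen stars is thus 3, while the transmitting star has dimension 4. We obtain
\begin{equation}
R=1-\epsilon-\Delta,\qquad
n=6t+6+90\epsilon+4\Delta\le6t+96\le9\times10^4\,\Delta^{-2}.
\label{eq:size}
\end{equation}

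These are LDPC codes with punctured bits. Regard equalities as variables and pins as checks of weight one. Insert a variable on each edge joining two checks, and a check on each edge joining two equalities. The resulting Tanner graph has maximum degree three and $O(nM)$ edges.

The weights are suggested by the erasure channel $\er_\epsilon$. If the transmitted bit is received, its star reduces to three wires, which pass messages on unchanged up to a known sign. If it is erased, the star supplies the sixteenth labelling with exactly the weight $\epsilon$ of the others, and the uniform mixture of all labellings conserves entropy by Eq.~(\ref{eq:chain}). The $t$ checks and $t$ equalities cost no rate. We shall see that they keep the messages close to erasure densities on every channel, so that this balance almost persists. The extra equalities pay for the error, and the pins start the decoder.

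\section{Analysis}
\label{sec:analysis}

\subsection{Density evolution}
\label{sec:de}

In one round of BP, each cell sends through each port the posterior field of that port, computed from the messages entering its other ports and from its channel output, if any. For a star this is the usual sum-product computation on four nodes. Let $F_{g,p}(\pi,W)$ be the density leaving port $p$ when the entering messages are independent with density $\pi$. Density evolution involves a single density:
\begin{equation}
\pi_0=\er_1,\qquad
\pi_{\ell+1}=\frac1n\sum_gw_g\sum_{p=1}^{b_g}F_{g,p}(\pi_\ell,W).
\label{eq:DE}
\end{equation}
We say that \emph{BP succeeds on $W$} if $H(\pi_\ell)\to0$. The update preserves degradation and starts from the worst density. By induction $\pi_\ell$ is a degraded version of $\pi_{\ell+1}$, so
\begin{equation}
D_1(\pi_{\ell+1})\le D_1(\pi_\ell).
\label{eq:mono}
\end{equation}

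The connection with finite graphs is the usual one~\cite{RU}. For fixed $\ell$ there are finitely many types of depth-$\ell$ neighborhood. As $M\to\infty$ their frequencies converge in probability to those of the random tree described by Eq.~(\ref{eq:DE}). With ties broken at random, the error probability of a bit after $\ell$ rounds depends only on its neighborhood and on $W$. The average bit error of the sampled code therefore converges in probability to its tree value, \emph{uniformly in $W$}.

\begin{lemma}
\label{lem:kernel}
Suppose that BP succeeds on some erasure channel. Then the space $\mathcal K$ of solutions whose transmitted bits all vanish satisfies $\Ex\dim\mathcal K=o(M)$.
\end{lemma}

\begin{pf}
An edge whose value BP deduces on the erasure channel is a linear function of the transmitted bits, so it vanishes on $\mathcal K$. The dimension of $\mathcal K$ is at most the number of other edges. After $\ell$ rounds their expected fraction is at most $H(\pi_\ell)+o(1)$. Let $M\to\infty$ and then $\ell\to\infty$.
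\end{pf}

\subsection{Entropy balance of the star ensemble}

In this subsection and the next we consider the star ensemble, and write
\begin{equation}
\pi=\pi_\ell,\qquad\pi'=\pi_{\ell+1},\qquad
\rho=\pi\cn\pi,\qquad\zeta=\rho\vn\rho .
\end{equation}
Each port of the transmitting star emits the density $\pi\cn(W\vn\zeta)$.

\begin{lemma}
\label{lem:balance}
If $I(W)\ge1-\epsilon$, then
\begin{equation}
n\,[H(\pi')-H(\pi)]\le
I(\pi)\bigl\{6[H(\zeta)-D_1(\zeta)]-3\Delta D_1(\pi)\bigr\}-\Delta H(\pi).
\end{equation}
\end{lemma}

\begin{pf}
By Eq.~(\ref{eq:chain}), a node labelled by a fair coin has mean output entropy equal to the average of its two input entropies. Apply this to two arms, then to the hub, and then to the third arm. It shows that, without any channel observation, the output entropy at a given port averages to $H(\pi)$ over the sixteen stars. The labelling of the transmitting star contributes $H(\pi\cn\zeta)$ to the sum. The other fifteen therefore contribute
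\[
16H(\pi)-H(\pi\cn\zeta)=15H(\pi)-J(\pi,\zeta).
\]
The $t$ checks and $t$ of the equalities together conserve entropy, again by Eq.~(\ref{eq:chain}). Adding all contributions to Eq.~(\ref{eq:DE}) gives the identity
\begin{equation}
n\,[H(\pi')-H(\pi)]=6J(\pi,W\vn\zeta)-6\epsilon J(\pi,\zeta)
-3\Delta J(\pi,\pi)-\Delta H(\pi).
\label{eq:balance}
\end{equation}
Using both sides of Eq.~(\ref{eq:J}), we have
\[
J(\pi,W\vn\zeta)\le I(\pi)\,[H(\zeta)-J(W,\zeta)]
\le I(\pi)\,[H(\zeta)-(1-\epsilon)D_1(\zeta)].
\]
We also have $J(\pi,\zeta)\ge I(\pi)D_1(\zeta)$ and $J(\pi,\pi)\ge I(\pi)D_1(\pi)$. Substitution into Eq.~(\ref{eq:balance}) proves the claim.
\end{pf}

The channel has entered only through its capacity. The remaining positive term, $H(\zeta)-D_1(\zeta)$, vanishes when $\pi$ is an erasure density.

\subsection{Polarization of the messages}

Define
\begin{equation}
P(\pi)=\sum_{k\ge1}\bigl[E_{2k}(\pi)-E_{2k+2}(\pi)\bigr]^2 .
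\end{equation}
Consider two observations of a bit with $|u|$ equal to $\alpha$ and $\beta$. Their signs agree or disagree with probabilities $(1\pm\alpha\beta)/2$, and the combined value of $1-u^2$ is then $(1-\alpha^2)(1-\beta^2)/(1\pm\alpha\beta)^2$. Its mean is
\[
\frac{(1-\alpha^2)(1-\beta^2)}{1-\alpha^2\beta^2}
=\sum_{k\ge0}(\alpha^{2k}-\alpha^{2k+2})(\beta^{2k}-\beta^{2k+2}),
\]
read as zero when $\alpha=\beta=1$. Averaging, and using $D_1(\pi\cn\pi)=2D_1(\pi)-D_1(\pi)^2$, we find for every density that
\begin{equation}
D_1(\pi\vn\pi)=D_1(\pi)^2+P(\pi),\qquad
D_1(\pi\vn\pi)+D_1(\pi\cn\pi)=2D_1(\pi)+P(\pi).
\label{eq:polar}
\end{equation}
Thus a balanced mixture of checks and equalities conserves $H$ but increases $D_1$. Since $D_1$ cannot increase during decoding, $P$ has to be small at every round.

\begin{lemma}
\label{lem:polar}
For every channel and every round,
$H(\zeta)-D_1(\zeta)\le\frac12\Delta D_1(\pi)$.
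\end{lemma}

\begin{pf}
Write $D=D_1(\pi)$. Keep only $t$ checks and $t$ equalities in Eq.~(\ref{eq:DE}), and use Eqs.~(\ref{eq:mono}) and (\ref{eq:polar}). This gives
\[
nD\ge nD_1(\pi')\ge3t\,[2D+P(\pi)].
\]
As $n-6t\le96$, we get $P(\pi)\le32D/t$.

Let $\gamma_k=E_2(\pi)-E_{2k}(\pi)\ge0$ and $A=\sum_kc_k\gamma_k^2$. We have $\gamma_1=0$, and $\gamma_{j+1}$ is the sum of the first $j$ differences that appear in $P(\pi)$. Hardy's inequality~\cite{HLP} states that
$\sum_{j\ge1}j^{-2}(a_1+\dots+a_j)^2\le4\sum_{j\ge1}a_j^2$
for nonnegative $a_j$. Since $c_{j+1}\le1/(4j^2\ln2)$, it yields
\begin{equation}
A\le\frac{P(\pi)}{\ln2}\le\frac{49D}{t}.
\end{equation}

Next, $D_1(\rho)\le2D$ and
$0\le D_k(\rho)-D_1(\rho)=E_2(\pi)^2-E_{2k}(\pi)^2\le2\gamma_k$.
Equation~(\ref{eq:polar}) applied to $\rho$ gives $D_1(\zeta)\ge D_1(\rho)^2$. By Eq.~(\ref{eq:product}) and the Cauchy-Schwarz inequality,
\begin{align*}
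H(\zeta)-D_1(\zeta)
&\le\sum_kc_k\bigl[D_k(\rho)^2-D_1(\rho)^2\bigr]
\le\sum_kc_k\,(8D\gamma_k+4\gamma_k^2)\\
&\le8D\sqrt A+4A
\le D\Bigl(\frac{56}{\sqrt t}+\frac{196}t\Bigr),
\end{align*}
where the last step uses $D\le1$. For $t=(120/\Delta)^2$ the final bracket is at most $(56/120+196/14400)\Delta<\Delta/2$.
\end{pf}

\subsection{Trial entropy of a general one-pool ensemble}

We now consider an arbitrary one-pool ensemble. Let $H_g(\pi,W)$ be the conditional entropy of a uniform word of $\mathcal C_g$ when each port is observed through $\pi$ and the transmitted bit, if any, through $W$. Define the trial entropy
\begin{equation}
S(\pi,W)=\sum_gw_gH_g(\pi,W)-\frac n2H(\pi\vn\pi).
\end{equation}
It plays the role of the replica-symmetric free energy in~\cite{TS}, with the sign reversed and the ferromagnetic value set to zero. The following bound is proved in the appendix. Here and below $\Ex$ averages over the matching.

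\begin{lemma}
\label{lem:interp}
For all densities $\pi$ and $W$,
$\ \liminf_{M\to\infty}M^{-1}\Ex H(Z|Y)\ge S(\pi,W)$.
\end{lemma}

We shall repeatedly change one observation in a cell. Suppose that a port or the transmitted bit is observed through a density $\omega$, and that the other observations in the cell give it the density $\xi$. By the chain rule, the conditional entropy of the cell is
\begin{equation}
H(\omega\vn\xi)+(\text{a term independent of }\omega).
\label{eq:one}
\end{equation}
Replacing $\omega$ by $\er_{H(\omega)}$ therefore lowers this entropy by exactly $\Gamma(\omega,\xi)\ge0$.

For the rest of this subsection we assume that BP succeeds on $\er_\epsilon$, and we set $\Delta=1-\epsilon-R$.

\begin{lemma}
\label{lem:flat}
$S(\er_a,\er_\epsilon)\ge-\Delta$ for all $a\in[0,1]$.
\end{lemma}

\begin{pf}
On $\er_\epsilon$, one step of Eq.~(\ref{eq:DE}) maps $\er_a$ to $\er_{f(a)}$, where $f$ is a nondecreasing polynomial. If $f(a)\ge a$ for some $a>0$, the iterates starting from 1 never fall below $a$. Success thus implies $f(a)<a$ on $(0,1]$. By Eq.~(\ref{eq:one}),
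\[
\frac{d}{da}S(\er_a,\er_\epsilon)=n\,[f(a)-a]\le0 .
\]
Finally, $S(\er_1,\er_\epsilon)=\sum_gw_g\dim\mathcal C_g-(1-\epsilon)-n/2=-\Delta$.
\end{pf}

Now let $W$ be any channel with $H(W)=\epsilon$, and write $V=V(W)$ and $b=\max_gb_g$. For $a,s\in[0,1]$ we use the test density
\begin{equation}
\pi_{a,s}=(1-s)\,\er_a+sW .
\end{equation}
Under it each port is independently known, erased, or \emph{soft}, the last meaning that it is observed through $W$. The next two lemmas show that soft ports raise the trial entropy at first order in $s$ and lower it only at higher order.

\begin{lemma}
\label{lem:gain}
$\displaystyle\int_0^1\bigl[S(\pi_{a,s},W)-S(\pi_{a,s},\er_\epsilon)\bigr]da
\ge Vs\,\bigl(1-s\min\{b,n\}\bigr)$.
\end{lemma}

\begin{pf}
By Eq.~(\ref{eq:one}) the integrand equals $\sum_{g\in\cT}w_g\Gamma(W,\xi_g)$, where $\xi_g$ is the density that the port observations give to the transmitted bit. This density is a mixture over the states of the ports. Every component contributes nonnegatively to $\Gamma$, so we may keep only some of them.

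Keep the components in which exactly one port $p$ is soft and $p$ is \emph{pivotal}. This means that the known ports do not determine the transmitted bit, but do so together with $p$. In such a component the transmitted bit is the sum of port $p$ and known bits, and it is uniform given the known ports. Its density is therefore $W$, and $\Gamma(W,W)=V$.

Let $\phi_g(a)$ be the probability that the transmitted bit is undetermined when each port is erased with probability $a$ and known otherwise. Its derivative $\phi_g'(a)$ is the sum over $p$ of the probability that $p$ is pivotal. The components kept thus have total weight $s(1-s)^{b_g-1}\phi_g'(a)$. Since $\phi_g(0)=0$ and $\phi_g(1)=1$, the integral is at least
\[
Vs\sum_{g\in\cT}w_g(1-s)^{b_g-1}\ge Vs\Bigl(1-s\sum_{g\in\cT}w_gb_g\Bigr).
\]
The last sum is at most $b$ and at most $n$.
\end{pf}

\begin{lemma}
\label{lem:loss}
$S(\pi_{a,s},\er_\epsilon)\ge-\Delta-\frac12n\min\{Vs^2,\;b^2s^3\}$.
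\end{lemma}

\begin{pf}
Write $\pi=\pi_{a,s}$. Replace $\pi$ by $\er_{H(\pi)}$ at one port after another. By Eq.~(\ref{eq:one}) no cell entropy increases. Moreover $H(\pi\vn\pi)=H(\pi)^2+s^2V$. Hence
\[
S(\pi,\er_\epsilon)\ge S(\er_{H(\pi)},\er_\epsilon)-\tfrac12nVs^2,
\]
and Lemma~\ref{lem:flat} gives the first bound.

For the second bound, put $a_k=D_k(\pi)$, so that $\er_{a_k}=(1-s)\er_a+s\,\er_{D_k(W)}$. We compare
\[
H_g(\pi,\er_\epsilon)\qquad\text{with}\qquad
\sum_kc_kH_g(\er_{a_k},\er_\epsilon).
\]
The second expression is obtained by drawing one index $k$ with probability $c_k$ and observing all soft ports through $\er_{D_k(W)}$ instead of $W$.

Condition on which ports are known, erased and soft, and on whether the transmitted bit is erased. Let $j$ be the number of soft ports. Given the known bits, the soft ports are uniform on a coset of a linear code of length $j$. Each of the two expressions equals a common constant plus the conditional entropy of these $j$ bits.

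If $j\le2$, that code is a direct sum of copies of $\{0\}$, $\{0,1\}$ and $\{00,11\}$. These summands contribute $0$, $H(W)$ and $H(W\vn W)$ to the first expression. To the second they contribute $0$, $\sum_kc_kD_k(W)$ and $\sum_kc_kD_k(W)^2$. By Eqs.~(\ref{eq:series}) and (\ref{eq:product}) the two expressions agree.

If $j\ge3$, both conditional entropies lie in $[0,j]$, so they differ by at most $j\le3\binom j3$. Averaging over the states of the ports, the two expressions differ by at most $3\binom{b_g}3s^3\le b_gb^2s^3/2$.

For the edge term, Eq.~(\ref{eq:product}) gives $H(\pi\vn\pi)=\sum_kc_ka_k^2$ exactly. Therefore
\[
S(\pi,\er_\epsilon)\ge\sum_kc_kS(\er_{a_k},\er_\epsilon)-\tfrac12nb^2s^3,
\]
and Lemma~\ref{lem:flat} applies to every term of the sum.
\end{pf}

\section{Results}
\label{sec:results}

\subsection{Performance of the star ensemble}

\begin{theorem}
\label{thm:upper}
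Let $0<\epsilon<1$ and $0<\Delta<1-\epsilon$. The star ensemble has design rate $R=1-\epsilon-\Delta$, maximum degree three, and $n\le9\times10^4\Delta^{-2}$. On every BIOS channel of capacity at least $R+\Delta$,
\begin{equation}
H(\pi_\ell)\le e^{-\ell\Delta/n}\qquad(\ell\ge0).
\label{eq:decay}
\end{equation}
Furthermore, fix $0<\eta<1$ and let $\ell=\lceil(n/\Delta)\ln(2/\eta)\rceil$. With probability tending to one as $M\to\infty$, the sampled code has rate at least $R-\eta$, and its average bit error after $\ell$ rounds of BP is at most $\eta$ on all these channels simultaneously.
\end{theorem}

\begin{pf}
The parameters were computed in Eq.~(\ref{eq:size}). By Lemma~\ref{lem:polar}, the expression in braces in Lemma~\ref{lem:balance} is nonpositive. Thus $H(\pi_{\ell+1})\le(1-\Delta/n)H(\pi_\ell)$, which gives Eq.~(\ref{eq:decay}).

On the tree, the posterior density of a transmitted bit is $W\vn\rho\vn\rho\vn\rho$ with $\rho=\pi_\ell\cn\pi_\ell$. Its entropy is at most $H(\rho)\le2H(\pi_\ell)$. The error probability of a density is at most half its entropy, so the bit error on the tree is at most $H(\pi_\ell)\le\eta/2$. The uniform convergence noted in section~\ref{sec:de} transfers this bound to the sampled code.

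The transmitted code has dimension at least $RM-O(1)-\dim\mathcal K$. Since BP succeeds on $\er_\epsilon$, Lemma~\ref{lem:kernel} and Markov's inequality give the claim about the rate.
\end{pf}

Decoding thus takes $O(\Delta^{-3}\ln(2/\eta))$ rounds and $O(\Delta^{-5}\ln(2/\eta))$ node updates per transmitted bit. The constants depend on neither the rate nor the channel. For a universal single-edge-type LDPC ensemble, one round already involves $\exp[\Omega(1/\Delta)]$ messages per bit~\cite{KU}.

\subsection{Lower bound for one-pool ensembles}

\begin{theorem}
\label{thm:lower}
Let $0<\epsilon<1$. Consider a one-pool ensemble of design rate $1-\epsilon-\Delta$, with $n$ ports per transmitted bit and at most $b$ ports per cell. Suppose that BP succeeds on the erasure channel $\er_\epsilon$. Then on every BIOS channel $W$ of capacity $1-\epsilon$,
\begin{equation}
\liminf_{M\to\infty}\frac{\Ex H(X|Y)}M\ge
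\max\Bigl\{\frac{V(W)}{6n},\ \frac{V(W)^{3/2}}{4b\sqrt n}\Bigr\}-\Delta .
\label{eq:lower}
\end{equation}
When the right-hand side is positive, the ensemble-average bit error on $W$ stays bounded away from zero under every decoder.
\end{theorem}

\begin{pf}
We have $H(Z|Y)=H(X|Y)+\dim\mathcal K$. By Lemmas~\ref{lem:kernel} and \ref{lem:interp}, the left-hand side of Eq.~(\ref{eq:lower}) is at least $S(\pi_{a,s},W)$ for all $a$ and $s$. Average over $a$ and apply Lemmas~\ref{lem:gain} and \ref{lem:loss}. For every $s\in[0,1]$ we obtain the lower bound
\[
Vs\,\bigl(1-s\min\{b,n\}\bigr)-\tfrac12n\min\{Vs^2,b^2s^3\}-\Delta .
\]
For $s=1/(3n)$ this is at least $Vs\,(1-\frac13-\frac16)-\Delta=V/(6n)-\Delta$.

Alternatively take $s=\sqrt V/(2b\sqrt n)$. Then $bs\le1/4$, because $V\le1/4$ and $n\ge1$, and $nb^2s^2/2=V/8$. The bound is at least
\[
Vs\Bigl(\frac34-\frac18\Bigr)-\Delta=\frac{5V^{3/2}}{16\,b\sqrt n}-\Delta .
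\]
This proves Eq.~(\ref{eq:lower}). The last assertion follows from Fano's inequality and concavity, which bound $\Ex H(X|Y)/M$ by the binary entropy of the average bit error.
\end{pf}

The first term of the maximum does not involve $b$. A one-pool ensemble that serves $\er_\epsilon$ by BP and $W$ by any decoder must have $n\ge V(W)/(6\Delta)$, however large its cells are. For bounded cells the two theorems match.

\begin{corollary}
\label{cor}
Fix $0<\epsilon<1$, $b\ge6$, and a non-erasure BIOS channel $W$ of capacity $1-\epsilon$. For $0<\Delta<1-\epsilon$, consider one-pool ensembles of design rate $1-\epsilon-\Delta$ with at most $b$ ports per cell. Impose either of the following requirements:
\begin{enumerate}
\item[(i)] BP succeeds on every BIOS channel of capacity at least $1-\epsilon$;
\item[(ii)] BP succeeds on $\er_\epsilon$, and the ensemble-average bit error of optimal decoding on $W$ tends to zero.
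\end{enumerate}
In both cases the infimum $n^*$ of $n$ satisfies
\begin{equation}
\frac{V(W)^3}{16\,b^2}\,\Delta^{-2}\le n^*\le9\times10^4\,\Delta^{-2}.
\end{equation}
\end{corollary}

\begin{pf}
The star ensemble satisfies (i) by Theorem~\ref{thm:upper}. Requirement (i) implies (ii), since each transmitted bit is a function of at most $b$ ports. Under (ii), the right-hand side of Eq.~(\ref{eq:lower}) cannot be positive.
\end{pf}

\section{Conclusions}
\label{sec:concl}

We have examined how far the channel universality found in~\cite{TS} for optimal decoding can be carried over to BP without spatial coupling. Connectivity three and a fixed list of cells are enough, at a cost of $O(\Delta^{-2})$ edges per transmitted bit. The exponential lower bound of~\cite{KU} consequently does not extend to ensembles with hidden bits and a fixed number of node types. Among one-pool ensembles with bounded cells the quadratic cost is optimal, and the obstruction lies in the conditional entropy itself, so a better decoder on the second channel does not remove it.

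The results have several limits. They concern bit error, with the block length taken large at fixed $\Delta$, and we have not studied fast encoding. The constants in Corollary~\ref{cor} are far apart, and the construction is not a practical design. Spatially coupled MN codes~\cite{KasaiSC} use fewer edges, in exchange for a growing number of node types. Theorem~\ref{thm:lower} measures the gap from the design rate and relies on a single matching among all ports, which makes the remainder in Eq.~(\ref{eq:square}) a sum of squares. It does not cover ensembles that match ports of different types, such as Gallager and MN codes. Whether $\Omega(\Delta^{-2})$ edges per bit are necessary for all ensembles with bounded degrees and a bounded number of edge types remains open.

\appendix*
\section{Interpolation bound}

We prove Lemma~\ref{lem:interp}. The argument adapts the interpolation for codes of~\cite{Montanari}. As in~\cite{Salez}, a reserve of unused ports takes care of the prescribed degrees.

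Let $N=nM+O(1)$ be the number of ports, and list them in uniformly random order. For $2m+j\le N$ define the system $(m,j)$ as follows. The first $2m$ ports are joined in consecutive pairs. The last $j$ ports are observed through $\pi$. The other $N-2m-j$ ports are \emph{bare}, that is, neither joined nor observed. All transmitted bits are observed through $W$.

Let $G(m,j)$ be the conditional entropy of a uniform solution of this system given its observations, averaged over the order. Then
\begin{equation}
G(0,N)=M\sum_gw_gH_g(\pi,W)+O(1),\qquad G(N/2,0)=\Ex H(Z|Y).
\label{eq:ends}
\end{equation}

Fix a system with a set $B$ of bare ports, $|B|\ge2$. Write $\tau_p=\pm1$ for the spin at port $p$ and $\langle\cdot\rangle$ for the posterior average. In this appendix $\Ex$ also averages over the observations. For independent posterior samples $\tau^1,\dots,\tau^{2k}$ put
\[
Q_k=\frac1{|B|}\sum_{p\in B}\tau_p^1\cdots\tau_p^{2k},\qquad
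q_k=\Ex\langle Q_k\rangle=\Ex\frac1{|B|}\sum_{p\in B}\langle\tau_p\rangle^{2k}.
\]

Passing to $(m,j+1)$ observes a uniformly chosen bare port. If that port has posterior density $\xi$, the entropy falls by $H(\xi)-H(\pi\vn\xi)=J(\pi,\xi)$. Hence
\begin{equation}
\delta(m,j)\equiv G(m,j+1)-G(m,j)
=-\sum_kc_kE_{2k}(\pi)(1-q_k)\in[-1,0].
\label{eq:observe}
\end{equation}

Passing to $(m+1,j)$ joins a uniformly chosen pair of distinct bare ports $p,p'$. By linearity and channel symmetry, every attainable value of $\tau_p\tau_{p'}$ leaves the same conditional entropy. Imposing $\tau_p\tau_{p'}=1$ therefore has the same effect as revealing this product. The entropy falls by
\[
1-\sum_kc_k\Ex\langle\tau_p\tau_{p'}\rangle^{2k}\in[0,1].
\]
If $p$ and $p'$ were drawn from $B$ with replacement, the mean of $\langle\tau_p\tau_{p'}\rangle^{2k}$ would be $\Ex\langle Q_k^2\rangle\ge q_k^2$. Excluding $p=p'$ lowers this mean by at most $1/|B|$. Combining this with Eqs.~(\ref{eq:observe}) and (\ref{eq:product}), we obtain
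\begin{align}
G(m+1,j)-G(m,j)-2\delta(m,j)
&\ge\sum_kc_k\bigl\{[q_k-E_{2k}(\pi)]^2-D_k(\pi)^2\bigr\}-\frac1{|B|}
\nonumber\\
&\ge-H(\pi\vn\pi)-\frac1{|B|}.
\label{eq:square}
\end{align}
Since $G(m,j+2)-G(m,j)=\delta(m,j)+\delta(m,j+1)$, this implies
\begin{equation}
G(m+1,j)-G(m,j+2)\ge\delta(m,j)-\delta(m,j+1)-H(\pi\vn\pi)-\frac1{|B|}.
\label{eq:step}
\end{equation}

Let $r=\lceil\sqrt N\,\rceil$, and for $0\le m\le N/2-r$ define
\[
\bar G(m)=\frac1r\sum_{i=r}^{2r-1}G(m,N-2m-i).
\]
For $m<N/2-r$, average Eq.~(\ref{eq:step}) over the $r$ consecutive values $j=N-2(m+1)-i$. Each of them has $|B|=i+2\ge r$. The terms in $\delta$ telescope, and their average is at least $-1/r$. Thus
\[
\bar G(m+1)\ge\bar G(m)-H(\pi\vn\pi)-2/r .
\]
Removing observations cannot lower the entropy, and joining one pair lowers it by at most 1. Hence $\bar G(0)\ge G(0,N)$ and $G(N/2,0)\ge\bar G(N/2-r)-r$. Summing over $m$ gives
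\[
G(N/2,0)\ge G(0,N)-\frac N2H(\pi\vn\pi)-\frac Nr-r .
\]
The last two terms are $O(\sqrt M)$. Dividing by $M$ and using Eq.~(\ref{eq:ends}) proves the lemma.

\begin{thebibliography}{99}

\bibitem{TS} T. Tanaka and D. Saad, \emph{Typical performance of low-density parity-check codes over general symmetric channels}, arXiv:cond-mat/0204554 (2002).

\bibitem{KMS} Y. Kabashima, T. Murayama, and D. Saad, Phys. Rev. Lett. \textbf{84}, 1355 (2000).

\bibitem{MacKay} D. J. C. MacKay, IEEE Trans. Inf. Theory \textbf{45}, 399 (1999).

\bibitem{HA} C.-H. Hsu and A. Anastasopoulos, IEEE Trans. Inf. Theory \textbf{56}, 992 (2010).

\bibitem{KasaiMAP} K. Kasai, \emph{MacKay-Neal codes achieve capacity under MAP decoding}, arXiv:2610.10277 (2026).

\bibitem{PSU} H. D. Pfister, I. Sason, and R. Urbanke, IEEE Trans. Inf. Theory \textbf{51}, 2352 (2005); arXiv:cs/0409026.

\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, IEEE Trans. Inf. Theory \textbf{59}, 7761 (2013); arXiv:1201.2999.

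\bibitem{KasaiSC} K. Kasai, \emph{Spatially coupled MacKay-Neal codes achieve capacity on BMS channels at fixed degrees}, arXiv:2609.15526 (2026).

\bibitem{Mergen} Mergen, as described in Sec.~1 of Ref.~\cite{KU} (reference 6 there).

\bibitem{KU} S. Kudekar and R. Urbanke, \emph{Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation}, arXiv:2612.39978 (2026).

\bibitem{Arikan} E. Ar{\i}kan, IEEE Trans. Inf. Theory \textbf{55}, 3051 (2009).

\bibitem{AC} A. Auffinger and D. Cable, \emph{Pemantle's min-plus binary tree}, arXiv:1709.07849 (2017).

\bibitem{FL} S. Franz and M. Leone, J. Stat. Phys. \textbf{111}, 535 (2003).

\bibitem{Montanari} A. Montanari, IEEE Trans. Inf. Theory \textbf{51}, 3221 (2005); arXiv:cs/0407060.

\bibitem{Salez} J. Salez, Combin. Probab. Comput. \textbf{25}, 436 (2016).

\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory} (Cambridge University Press, 2008), Chaps.~3 and 4.

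\bibitem{KYMP} S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, IEEE Trans. Inf. Theory \textbf{60}, 7389 (2014).

\bibitem{Forney} G. D. Forney, Jr., IEEE Trans. Inf. Theory \textbf{47}, 520 (2001).

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. (Cambridge University Press, 1952), Theorem 326.

\end{thebibliography}

\end{document}
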